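# A Short Proof That CORL Is Probably Approximately Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

In many continuous domains, an action shifts the state by a noisy offset whose distribution depends on the region the agent is in. Brunskill, Leffler, Li, Littman and Roy showed that their algorithm CORL learns such domains with polynomial sample complexity. We give a short, self-contained proof of their theorem, including the error due to approximate planning. The main step is a bounded potential function that falls in expectation whenever the agent is not near-optimal. It replaces the general PAC theorem on which the original analysis rests, and a single one-step error bound replaces both the simulation lemma and the discretization theorem. The resulting sample complexity is explicit and does not depend on the sizes of the offsets or variances.

## 1 INTRODUCTION

A reinforcement-learning agent in a continuous world rarely sees the same state twice, so it must share experience between states. One way is to sort the states into a few types, such as the surfaces a robot can drive on, and assume that

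$$s' = s + \beta_{at} + \varepsilon_{at}, \qquad \varepsilon_{at}\sim\mathcal N(0,\Sigma_{at}), \tag{1}$$

where $a$ is the action and $t$ is the type of $s$. Brunskill et al. (2008) adapted R-max (Brafman & Tennenholtz, 2002) to this model and called the result CORL. Their Theorem 4.6 says that, with probability at least $1-2\delta$, CORL is $4\epsilon$-optimal on all but polynomially many timesteps.

Their proof passes through a proposition and four lemmas. It also imports two substantial theorems: the discretization bound of Chow and Tsitsiklis (1991), and the general theorem of Strehl et al. (2006) on probably approximately correct (PAC) learners.

In this paper, we prove the theorem from three short lemmas and import neither result. Apart from elementary probability, we use only Bellman's equation, the contraction mapping theorem, Pinsker's inequality, and the formula for the Kullback–Leibler divergence between Gaussians.

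## 2 THE OFFSET-DYNAMICS LEARNER

We first fix notation and then describe CORL.

### 2.1 BACKGROUND

The state space is $S=\mathbb R^d$, where $d=N_{dim}$. It is divided into $N_T$ known Borel regions, and $t(s)$ is the type of $s$. The action set $A$ is finite and the discount factor is $\gamma\in[0,1)$. The reward $R:S\times A\to[0,1]$ is known. As in Section 4.2 of Brunskill et al. (2008), it is Lipschitz in $s$, say with constant $L_R$.

Transitions follow Equation 1 with unknown parameters, and $\Sigma_{at}\succeq\sigma_{\min}^2I$. The original theorem also assumes diagonal covariances, and upper bounds $B_\beta$ and $B_\sigma^2$ on the offsets and variances. We will not need those assumptions.

Write

$$H=\frac1{1-\gamma},\qquad m=N_T|A|,\qquad PV(s,a)=\mathbf E[V(s')\mid s,a].$$

The optimal values satisfy $Q^*=R+\gamma PV^*$ and $V^*=\max_aQ^*$. The variational distance is $d_{var}(p,q)=\frac12\int|p-q|$. The means under $p$ and $q$ of a function with values in $[0,H]$ differ by at most $H\,d_{var}(p,q)$.

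### 2.2 ALGORITHM

A type–action pair is *known* once it has been tried $n$ times ($n$ is called $N_{at}$ in the original). CORL models a known pair by the sample mean $\tilde\beta$ and maximum-likelihood covariance $\tilde\Sigma$ of its observed increments $s'-s$. Let $\hat P$ be the analogue of $P$ for these estimates. The estimates may be *frozen* when the pair becomes known, or *refreshed* as more data arrive. We treat both versions.

CORL plans by fitted value iteration (FVI). Values at grid points $\mu_f$ are interpolated by

$$\Pi V(s)=\sum_f\phi_f(s)V(\mu_f),\qquad \phi_f\ge0,\quad\sum_f\phi_f\le1 .$$

Brunskill et al. take the $\phi_f$ to be scaled Gaussian kernels. Since Gaussian noise can carry the agent anywhere, we allow a countably infinite grid. For a function $Q$ with $V=\max_aQ$, the FVI backup is

$$\hat{\mathcal T}Q(s,a)=\begin{cases}R(s,a)+\gamma\,\hat P\Pi V(s,a)&\text{if }\langle t(s),a\rangle\text{ is known},\\ H&\text{otherwise.}\end{cases}\tag{2}$$

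The right side uses $Q$ only at grid points, and it defines action values at every state. The operator $\hat{\mathcal T}$ is a $\gamma$-contraction in the max norm on Borel functions with values in $[0,H]$. Let $\hat Q$ be its fixed point and $\hat V=\max_a\hat Q$.

**Algorithm 1** (CORL). At each timestep $j=0,1,2,\dots$:

1. Iterate Equation 2 to obtain $Q_j$ with $\|Q_j-\hat Q\|_\infty\le\epsilon/(2H)$.
2. Take $a_j=\arg\max_aQ_j(s_j,a)$, breaking ties in a fixed order.
3. Receive $r_j=R(s_j,a_j)$, observe $s_{j+1}$, and update the counts and estimates.

The grid must be fine enough. We measure its *resolution* $h$ by

$$h=\sup_{s,a}P\ell(s,a),\qquad \ell(s)=\Big(1-\sum_{f:\,t(\mu_f)=t(s)}\phi_f(s)\Big)+\sum_{f:\,t(\mu_f)=t(s)}\phi_f(s)\,\|s-\mu_f\|_2 .$$

Section 4.2 shows how to make $h$ arbitrarily small.

We also allow $\Pi$ to be the identity, with $\ell=h=0$. Step 1 then stands for any planner that solves the estimated model to accuracy $\epsilon/(2H)$. This is the tolerance that the original proof asks of FVI, so its treatment of planning is included as a special case.

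## 3 LEARNING COMPLEXITY

Let $\mathbf E_j$ denote expectation given the history $(s_0,a_0,\dots,s_j,a_j)$. The value of the algorithm, regarded as a non-stationary policy, is

$$W_j=\mathbf E_j\sum_{i\ge0}\gamma^ir_{j+i}=r_j+\gamma\,\mathbf E_jW_{j+1}.\tag{3}$$

Step $j$ is a *mistake* if $W_j<V^*(s_j)-4\epsilon$. The sample complexity is the number of mistakes (Kakade, 2003).

The usual way to bound it is Proposition 1 of Strehl et al. (2006). Its proof truncates the horizon and couples the agent to a stationary policy in an auxiliary model. It then splits into cases on the probability of soon reaching an unknown pair, and applies a concentration bound to these overlapping trials. A simulation lemma is needed to check its hypotheses. It also requires a bounded number of value updates, so it applies to CORL with frozen estimates. Later work turned this route into a general reduction from model learning to control (Li, 2009; Szita & Szepesvári, 2011).

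We instead look only one step ahead. Lemma 4.1 shows that the estimated dynamics are accurate. Lemma 4.2 deduces that the planned values nearly satisfy the true Bellman equation at known pairs. Consequently, any appreciable gap between the planned value and $W_j$ must grow in expectation until the agent tries an unknown pair. The gap is bounded and such tries are limited in number. Lemma 4.3 combines these two facts in one potential function, and Theorem 4.4 follows.

Several ingredients are borrowed. Lemma 4.1 is a version of a folklore result on learning Gaussians (see Ashtiani et al., 2020). General covariances and the Kullback–Leibler divergence were brought to this problem in the journal version of the CORL paper (Brunskill et al., 2009). The contraction view of FVI is due to Gordon (1995). One-step recursions for the gap appear in analyses of discounted regret (He et al., 2021), and turning a drift into an exponential moment is classical (Hajek, 1982). Our contribution is the potential in Lemma 4.3 and the short route to the theorem that it permits.

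## 4 ANALYSIS

We may assume $0<\delta<1$ and $\epsilon\le H/4$, since for larger $\epsilon$ there are no mistakes.

### 4.1 MODEL ACCURACY

Differentiation shows that

$$x-\ln(1+x)\le x^2\qquad(x\ge-\tfrac12).\tag{4}$$

Let $\Delta$ be a symmetric matrix with eigenvalues $x_i$ and Frobenius norm $\|\Delta\|_F\le\frac12$. The Gaussian divergence formula reads

$$\mathrm{KL}\big(\mathcal N(b,I+\Delta)\,\|\,\mathcal N(0,I)\big)=\tfrac12\|b\|_2^2+\tfrac12\sum_i\big(x_i-\ln(1+x_i)\big).$$

Pinsker's inequality, $d_{var}\le\sqrt{\mathrm{KL}/2}$, and Equation 4 therefore give

$$d_{var}\big(\mathcal N(b,I+\Delta),\mathcal N(0,I)\big)\le\tfrac12\sqrt{\|b\|_2^2+\|\Delta\|_F^2}.\tag{5}$$

Call an estimate of $(\beta,\Sigma)$ *$\alpha$-accurate* if $d_{var}(\mathcal N(\tilde\beta,\tilde\Sigma),\mathcal N(\beta,\Sigma))\le\alpha$ and $\tilde\Sigma\succeq\Sigma/2$.

**Lemma 4.1** *Let $0<\alpha\le\frac14$, $c=8d(d+1)/\alpha^2$ and $n\ge c\ln(mc^2/\delta)$. With probability at least $1-\delta$, every estimate that CORL ever uses is $\alpha$-accurate.*

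**Proof.** For each pair, draw an infinite independent sequence of increments in advance, and use the next one each time the pair is tried. This does not change the law of the process.

Consider the estimate from the first $k\ge n$ increments of one pair. Accuracy is unaffected by the change of variables $x\mapsto\Sigma^{-1/2}(x-\beta)$, so we may take the increments $z_i$ to be standard Gaussian. The estimate is then $\mathcal N(b,I+\Delta)$, where

$$b=\frac1k\sum_{i\le k} z_i,\qquad C=\frac1k\sum_{i\le k}(z_iz_i^T-I),\qquad\Delta=C-bb^T.$$

Each of the $d(d+1)$ entries of $b$ and $C$ averages $k$ independent copies of $y$, $yy'$ or $y^2-1$, with $y,y'$ independent standard normals. Their log moment generating functions are

$$\tfrac12\lambda^2,\qquad-\tfrac12\ln(1-\lambda^2),\qquad-\lambda-\tfrac12\ln(1-2\lambda).$$

By Equation 4, all three are at most $2\lambda^2$ for $|\lambda|\le\frac14$. Put $\rho=\alpha/\sqrt{d(d+1)}$. Chernoff's bound with $\lambda=\pm\rho/4$ shows that an entry exceeds $\rho$ in absolute value with probability at most $2e^{-k\rho^2/8}=2e^{-k/c}$. The sum over all pairs, all entries and all $k\ge n$ is at most $4md(d+1)c\,e^{-n/c}\le\delta$.

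Outside this event, $\|b\|_2\le\alpha$ and $\|\Delta\|_F\le\alpha+\alpha^2\le\frac54\alpha<\frac12$. Thus $I+\Delta\succeq I/2$, and Equation 5 bounds the distance by $\alpha$. □

If $\Sigma$ is diagonal and only the diagonal is estimated, the same proof applies, because deleting off-diagonal entries cannot increase $\|\Delta\|_F$.

### 4.2 PLANNING ERROR

Let $K$ be the set of known pairs. Define $\mathcal T_K$ by Equation 2 with the true $P$ in place of $\hat P\Pi$. It is a monotone $\gamma$-contraction. Let $Q_K$ be its fixed point and $V_K=\max_aQ_K$. Iterating the inequality $\mathcal T_KQ^*\ge Q^*$ gives

$$Q_K\ge Q^*.\tag{6}$$

We now bound estimation and interpolation errors together. Put $L=L_R+H+H/\sigma_{\min}$.

**Lemma 4.2** *If the current estimates are $\alpha$-accurate and $H\alpha+Lh\le\eta$, then*

$$\|\hat Q-\mathcal T_K\hat Q\|_\infty\le\eta\qquad\text{and}\qquad\|\hat Q-Q_K\|_\infty\le H\eta.$$

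**Proof.** Take states $s,\bar s$ of the same type and an action $a$. If the pair is unknown, $\hat Q(s,a)=\hat Q(\bar s,a)=H$. If it is known, Equation 5 with $\Delta=0$ bounds the distance between the two estimated next-state laws by

$$\tfrac12\|\tilde\Sigma^{-1/2}(s-\bar s)\|_2\le\|s-\bar s\|_2/\sigma_{\min}.$$

By Equation 2, each $\hat Q(\cdot,a)$ is therefore $L$-Lipschitz on each type region, and so is $\hat V$.

It follows that $|\Pi\hat V-\hat V|\le L\ell$. Indeed, a grid point of the same type as $s$ contributes an error of at most $L\|s-\mu_f\|_2$ per unit weight. Weight that is missing or placed on another type contributes at most $H\le L$ per unit. Hence, at known pairs,

$$|\hat Q-\mathcal T_K\hat Q|\le|(\hat P-P)\Pi\hat V|+P|\Pi\hat V-\hat V|\le H\alpha+Lh .$$

At unknown pairs the left side is zero, which proves the first claim. By contraction, $\|\hat Q-Q_K\|_\infty\le\eta+\gamma\|\hat Q-Q_K\|_\infty$, which proves the second. □

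Grids of any resolution can be built without knowing the dynamics. Tile $S$ by equal cubes of diameter $h_0$. Place a point in each nonempty intersection of a cube with a type region, and let $\phi_f$ be the indicator of that intersection. Then $\ell\le h_0$ everywhere, whatever the shapes of the regions.

Evenly spaced Gaussian kernels also work, unless the type boundaries are irregular. Use spacing $\nu^2$, covariance $\nu^2I$, and the largest common scale for which $\sum_f\phi_f\le1$. Comparing Riemann sums with Gaussian integrals gives, uniformly in $s$ as $\nu\to0$,

$$\sum_f\phi_f(s)=1-O(\nu),\qquad\sum_f\phi_f(s)\|s-\mu_f\|_2=O(\nu).$$

By Markov's inequality, points farther than $\sqrt\nu$ from $s$ carry weight $O(\sqrt\nu)$. So $h$ is at most $O(\sqrt\nu)$ plus the largest probability that a transition lands within $\sqrt\nu$ of a type boundary. Since $\Sigma_{at}\succeq\sigma_{\min}^2I$, this tends to zero if, for example, the boundaries lie in finitely many hyperplanes and a compact null set.

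### 4.3 COUNTING MISTAKES

Call step $j$ *known* if $\langle t(s_j),a_j\rangle$ is known when $a_j$ is chosen. At most $mn$ steps are not known. In the next lemma, $U_j$ should be read as the value promised to the agent at step $j$.

**Lemma 4.3** *Let $\tau\le\infty$ be a stopping time. Let $U_j\le H$ be bounded and determined by the history at step $j$. Suppose that, whenever $j<\tau$,*

*(a) $U_j\ge V^*(s_j)-3\epsilon$;*

*(b) $U_j\le r_j+\gamma\,\mathbf E_jU_{j+1}$ if step $j$ is known.*

*Then, with probability at least $1-\delta$, the number of mistakes before $\tau$ is at most*

$$N_{total}=\frac{2H^2(mn+2)}{\epsilon}\ln\frac2\delta.\tag{7}$$

**Proof.** Let $X_j=\max(U_j-W_j,0)$ for $j<\tau$ and $X_j=0$ otherwise, so that $0\le X_j\le H$. Let $\chi_j$ indicate that $j<\tau$ and step $j$ is a mistake. By (a), $X_j\ge\epsilon\chi_j$.

Let $u_j$ indicate that step $j$ is not known or that $\tau=j+1$. Then $\sum_ju_j\le mn+1$, and

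$$X_j\le\mathbf E_j[\gamma X_{j+1}+Hu_j].\tag{8}$$

This is immediate if $j\ge\tau$ or step $j$ is not known. Otherwise, subtract Equation 3 from (b) and use $U_{j+1}-W_{j+1}\le X_{j+1}+Hu_j$.

Put $Z=H(mn+2)$ and define the potential

$$\Phi_j=2Z-\gamma X_j-H\sum_{i<j}u_i\ \in\ [Z,2Z].$$

With $\theta=\epsilon/(2HZ)$, Equation 8 gives

$$\mathbf E_j\Phi_{j+1}\le\Phi_j-(1-\gamma)X_j\le\Phi_j-\frac{\epsilon}{H}\chi_j\le(1-\theta\chi_j)\Phi_j\le e^{-\theta\chi_j}\Phi_j .$$

So the expectation of $\Phi_j\exp(\theta\sum_{i<j}\chi_i)$ never increases. Since $\Phi_0\le2Z$ and $\Phi_j\ge Z$, monotone convergence yields $\mathbf E\exp(\theta\sum_i\chi_i)\le2$. By Markov's inequality, $\sum_i\chi_i$ exceeds $\theta^{-1}\ln(2/\delta)=N_{total}$ with probability at most $\delta$. □

### 4.4 APPROXIMATELY OPTIMAL BEHAVIOR

**Theorem 4.4** *Let $\eta=\epsilon/H$ if estimates are frozen, and $\eta=\epsilon/H^2$ if they are refreshed. Run CORL with resolution $h\le\eta/(2L)$ and threshold*

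$$n=\big\lceil c\ln(mc^2/\delta)\big\rceil,\qquad c=32\,d(d+1)H^2/\eta^2 .$$

*With probability at least $1-2\delta$, it follows a $4\epsilon$-optimal policy from its current state on all but $N_{total}$ timesteps, where $N_{total}$ is given by Equation 7. In particular, $N_{total}$ is polynomially bounded in $N_{dim}$, $|A|$, $N_T$, $1/\epsilon$, $\ln(1/\delta)$ and $1/(1-\gamma)$, and is independent of $\sigma_{\min}$, $B_\beta$ and $B_\sigma$.*

**Proof.** Put $\alpha=\eta/(2H)\le\frac18$. Let $\tau$ be the first step at which an estimate in use is not $\alpha$-accurate. By Lemma 4.1, $\tau=\infty$ with probability at least $1-\delta$. Lemma 4.2 applies at every step before $\tau$. It remains to supply $U_j$ for Lemma 4.3. Below, $K$, $\hat Q$ and $\hat V$ are those in force at step $j$.

*Frozen estimates.* Take $U_j=\hat V(s_j)-2\epsilon$. Lemma 4.2 and Equation 6 give $\hat V\ge V^*-\epsilon$, which is (a). At a known step, the greedy choice and Lemma 4.2 give

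$$\hat V(s_j)\le\hat Q(s_j,a_j)+\epsilon/H\le r_j+\gamma\,\mathbf E_j\hat V(s_{j+1})+2\epsilon(1-\gamma).$$

A known step leaves $\hat V$ unchanged, so this is (b).

*Refreshed estimates.* Take $U_j=V_K(s_j)-3\epsilon$. Equation 6 gives (a). Lemma 4.2 gives $\|Q_j-Q_K\|_\infty\le3\epsilon/(2H)$, so at a known step

$$V_K(s_j)\le Q_K(s_j,a_j)+3\epsilon/H=r_j+\gamma\,\mathbf E_jV_K(s_{j+1})+3\epsilon(1-\gamma).$$

A known step leaves $K$ unchanged, so this is (b). □

## 5 CONCLUSION

We have derived Theorem 4.6 of Brunskill et al. (2008) from a Gaussian estimate, a one-step error bound and a bounded potential. The shorter argument also gives good rates. For frozen estimates, suppressing logarithms,

$$n=\tilde O\!\left(\frac{N_{dim}^2}{(1-\gamma)^4\epsilon^2}\right),\qquad N_{total}=\tilde O\!\left(\frac{N_T|A|\,N_{dim}^2}{(1-\gamma)^6\epsilon^3}\right).$$

The original threshold is $O\big(N_{dim}^3B^4\gamma^2/(\sigma_{\min}^4(1-\gamma)^4\epsilon^2)\big)$, where $B>B_\beta+B_\sigma$ is a truncation level. Refreshed estimates, which fall outside the hypotheses of Strehl et al. (2006), cost a further factor $(1-\gamma)^{-2}$ in our bound. Like the original, our theorem concerns sample complexity and makes no claim that planning is computationally efficient.
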